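\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate,1]{label=(\roman*)}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\ua}{\underline{\alpha}}
\newcommand{\oa}{\overline{\alpha}}
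\renewcommand{\hat}{\widehat}

\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}{Algorithm}
\newtheorem{condition}{Condition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\allowdisplaybreaks

\begin{document}

\title{\Large Tail Regression for Any $k$: Sharp Conditions\\ for Inference from Top-$k$ Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The tail regression of \citet{LSTW} uses the $k$ largest of $n$ observations in each of $T$ periods.
We prove that its estimator is asymptotically normal whether $k$, $T$, or both diverge, and without stationarity, mixing, or a density.
For a second-order tail exponent $\rho$, the original requirement that $k$ be fixed and $Tn^{-\rho}\to0$ is weakened to $Tk(k/n)^{2\rho}\to0$.
This condition is also necessary for any estimator to have a uniformly valid centered normal limit at the rate $\sqrt{Tk}$.
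At the boundary we derive the bias and determine its sign for every $k\ge3$.
The estimator is efficient when each period has its own unknown location and scale.
\end{abstract}

\section{Introduction}\label{sec:intro}

The concentration of wealth is usually summarized by a Pareto exponent, and much of the evidence on this exponent comes from rich lists such as the Forbes 400.
In each of $T$ years, a list records the $k$ largest fortunes in a population of size $n$.
To relate the exponent to policy variables $X_t$, \citet{LSTW}, henceforth LSTW, model the tail index as $\Lambda(X_t\tp\theta_0)$, remove the location and scale of each list, and maximize the limiting likelihood of what remains.
This paper determines when the normal approximation to their estimator is valid.

Let the survival function be proportional to $y^{-\alpha}(1+O(y^{-\beta}))$, and write $\rho=\beta/\alpha$.
Theorem 1 of LSTW gives $\sqrt T$-asymptotic normality under three kinds of restrictions.
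First, $k$ is fixed while $T\to\infty$, although the application has $k=400$ and $T=36$.
Second, the covariates are stationary and mixing, and the proof approximates densities.
Yet most of the sample variation in the top tax rate comes from one decline in the 1980s, and published fortunes are rounded.
Third, the number of periods must satisfy $Tn^{-\rho}\to0$.

Our main result, Theorem \ref{thm:main}, relaxes all three for the same estimator.
In a balanced design it gives asymptotic normality at the rate $\sqrt{Tk}$ whenever
\begin{equation}\label{eq:headline}
Tk\to\infty\qquad\text{and}\qquad Tk\,(k/n)^{2\rho}\to0 .
\end{equation}
No other relation between $k$ and $T$ is needed, and one formula for standard errors covers all cases.
For fixed $k$, the admissible number of periods grows from $o(n^{\rho})$ to $o(n^{2\rho})$.
The covariates may be nonstationary and may respond to past wealth, the lists may differ in length, and the distributions may be discrete.

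Three further results show that the theorem is sharp.
When $Tk(k/n)^{2\rho}$ stays bounded, a bias appears, which we compute.
For every $k\ge3$, its coefficient has the sign of $1-\beta$ (Theorem \ref{thm:bias}).
When the second condition in \eqref{eq:headline} fails, no estimator has a uniformly valid centered normal limit at the rate $\sqrt{Tk}$, even if it uses all $nT$ observations (Theorem \ref{thm:converse}).
Finally, the variance is locally asymptotically minimax when locations and scales are unrestricted (Theorem \ref{thm:eff}).

The difficulty is that the likelihood of a list is an integral whose dependence on the data must be controlled uniformly in $k$, and which can diverge when observations are tied.
We treat the integrand as a log-concave density and show that the score is Lipschitz in a small power of the excesses.
It follows that an arbitrary relative perturbation of size $\varepsilon$ moves the score by $O(k\varepsilon)$ in mean, outside an event of probability $O(\varepsilon^2)$.
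This bound, Lemma \ref{lem:perturb}, takes the place of a density approximation.

\paragraph{Literature}
First, consider a single sample.
The fixed-$k$ approach and its self-normalized density are due to \citet{MW}.
For $k\to\infty$, \citet{Smith} and \citet{DFH} study the generalized Pareto maximum likelihood estimator.
When $T=1$, our variance and bias reduce to those of the latter paper.
Hellinger bounds for extreme order statistics are collected in \citet[Ch.~2]{FHR}.
By tensorization they also lead to the exponent $2\rho$, but they need an expansion of the density and are unavailable for discrete data.

Second, several papers pool many samples with a common tail index.
\citet{CLZ22} average Hill estimators, allow a fixed $k$, and use a bias condition of the form \eqref{eq:headline}; see also \citet{DPS}.
Their estimator is linear in log-spacings and is not location invariant.
\citet{CLZ21} cover location-invariant estimators under the condition $\liminf\log k/\log T>1$, in our notation.
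\citet{OSZ} and \citet{BH} use a fixed number of top order statistics from blocks of one sample.
None of these papers has a regression for the tail index.

Third, tail index regressions with individual-level covariates, such as \citet{WT} and \citet{CZ}, use a diverging number of exceedances from one sample.
They do not have a free location and scale for each group.
For the estimator considered here, we know of no published limit theorem beyond that of LSTW.

Our proofs borrow several classical ideas.
Integrating out a scale against Haar measure is reviewed by \citet{BLW}.
The sign of the bias comes from a variation-diminishing argument \citep{Karlin}.
The control of the likelihood as a random field follows \citet{IH}, and the passage from a sample to a statistic in Lemma \ref{lem:ideal}(v) is in the spirit of \citet{LY}.
Theorem \ref{thm:converse} adapts the two-point method of \citet{HW}; see also \citet{Drees}, and \citet{Pfanzagl} for the conflict between optimal rates and uniform limit laws.
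Theorem \ref{thm:eff} uses a Hunt--Stein argument.

\paragraph{Organization}
Section \ref{sec:main} describes the estimator and states the main theorem.
Section \ref{sec:sharp} treats sharpness and efficiency, and Section \ref{sec:summary} lists what remains open.
Proofs and two robustness results are in the Appendix.

\section{The tail regression for any $k$}\label{sec:main}

\subsection{Basic setup}

In period $t=1,\dots,T$, the population has wealth levels $Y_{1t},\dots,Y_{n_tt}$.
We observe covariates $X_t\in\R^p$ and the top values $Y_{(1)t}\ge\dots\ge Y_{(k_t)t}$, where $3\le k_t\le n_t$.
The tail index in period $t$ is $\xi_t=\Lambda(X_t\tp\theta_0)$ for a known link $\Lambda$ and some $\theta_0\in\Theta\subset\R^p$.
Write
\[
\alpha_t(\theta)=1/\Lambda(X_t\tp\theta),\qquad g_t(\theta)=\partial\alpha_t(\theta)/\partial\theta,\qquad m_t=k_t-1 .
\]
We drop the argument $\theta$ when it equals $\theta_0$.

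Limits are taken along a triangular array whose index is suppressed.
The nonrandom integers $T,n_t,k_t$, the parameter $\theta_0$, and all distributions may change along the array.
The dimension $p$, the link, and $\Theta$ do not.

\subsection{Econometric method}

For $\alpha>0$ and $z\in[0,\infty)^m$, define
\begin{equation}\label{eq:ell}
\ell(\alpha;z)=m\log\alpha+\log\int_{\R}\e^{mw}\prod_{j=1}^m(1+\e^wz_j)^{-1-\alpha}\diff w,
\qquad \dot\ell=\partial\ell/\partial\alpha .
\end{equation}
Since $\ell(\alpha;cz)=\ell(\alpha;z)-m\log c$, the score $\dot\ell$ is scale invariant.
Let $P_\alpha$ be the law on $(0,\infty)$ with survival function $(1+y)^{-\alpha}$.
If $z_1\ge\dots\ge z_m$ is an ordered sample from $P_\alpha$, a change of variables shows that $z/z_1$ has density $m!\exp\ell(\alpha;\cdot)$.
With $m=k-1$, this is the density (2) of LSTW.
Its Fisher information is
\[
J_k(\alpha)=\E\dot\ell(\alpha;z)^2 ,
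\]
a known function that can be evaluated by simulation.
Lemma \ref{lem:ideal} shows that, uniformly over the relevant range of $\alpha$,
\begin{equation}\label{eq:J}
J_k(\alpha)\ge ck\qquad\text{and}\qquad 0\le\frac{k-1}{\alpha^2(1+\alpha)^2}-J_k(\alpha)\le C .
\end{equation}

\begin{algorithm}\label{alg}
\leavevmode
\begin{enumerate}[1.]
\item For each $t$, compute $\bY_t^*=\big((Y_{(j)t}-Y_{(k_t)t})/(Y_{(1)t}-Y_{(k_t)t})\big)_{j=1}^{m_t}$.
\item Let $\hat\theta$ be any measurable maximizer of $\sum_{t=1}^T\ell(\alpha_t(\theta);\bY_t^*)$ over $\Theta$.
\item Estimate the variance of $\hat\theta$ by $\cI(\hat\theta)^{-1}$, where
\[
\cI(\theta)=\sum_{t=1}^TJ_{k_t}(\alpha_t(\theta))\,g_t(\theta)g_t(\theta)\tp .
\]
\end{enumerate}
\end{algorithm}

Steps 1 and 2 give the estimator of LSTW.
Step 3 replaces their long-run variance estimator, which requires many periods.
If ties make the criterion infinite or undefined, $\hat\theta$ is an arbitrary point of $\Theta$.
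We show that the probability of this event vanishes.

\subsection{Econometric theory}\label{sec:theory}

We impose four conditions.

\begin{condition}\label{c1}
There is a filtration $(\cF_t)_{t=0}^T$ such that $X_t$ and a distribution function $F_t$ are $\cF_{t-1}$-measurable.
The variables $Y_{1t},\dots,Y_{n_tt}$ are $\cF_t$-measurable and, given $\cF_{t-1}$, independent with distribution $F_t$.
\end{condition}

\begin{condition}\label{c2}
Let $Q_t(u)=\inf\{y:F_t(y)\ge1-u\}$.
There are $a_t(u)\in(0,\infty)$ and $A_t(u)\in[0,\infty]$, jointly measurable in $u$ and $\cF_{t-1}$, such that
\[
\left|\frac{Q_t(uv)-Q_t(u)}{a_t(u)}-(v^{-\xi_t}-1)\right|\le A_t(u)\,v^{-\xi_t-1/2}\qquad\text{for all }u,v\in(0,1).
\]
\end{condition}

\begin{condition}\label{c3}
\leavevmode
\begin{enumerate}
\item $X_t$ lies in a fixed compact set $\mathcal X$, $\Theta$ is compact, and $\theta_0$ stays in a fixed compact subset of its interior.
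On the smallest interval $\cJ$ containing $\{x\tp\theta:x\in\mathcal X,\theta\in\Theta\}$, the link is continuously differentiable, with $\Lambda>0$ and $\Lambda'>0$.
For a fixed integer $k_0\ge3$, we have $k_t\ge k_0$ and $\max_{\cJ}\Lambda<k_0-2$.
\item There is an $\cF_0$-measurable positive definite matrix $D$ such that $\lambda_{\min}(D)\pto\infty$ and $D^{-1/2}\cI D^{-1/2}\pto I_p$.
\end{enumerate}
\end{condition}

\begin{condition}\label{c4}
Let $\delta_t^2$ be the integral of $\min\{A_t(\cdot),1\}^2$ against the $\mathrm{Beta}(k_t,n_t-k_t+1)$ law.
Then $\sum_{t=1}^Tk_t\delta_t^2\pto0$.
\end{condition}

Condition \ref{c1} lets the covariates and the wealth distribution depend on the past in any way.
It includes the case used in the proof of LSTW, in which cross sections are independent given the covariates.
Appendix \ref{sec:robust} allows dependence between cross sections.

Condition \ref{c3}(i) with $k_0=3$ is the range $\xi<1$ of LSTW.
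We make explicit that the link is increasing, as their logistic link is, since this identifies $\theta_0$ globally.
The bound $k_0-2$ arises because, for $\xi\ge k-2$, a single tie at the bottom of a list makes \eqref{eq:ell} infinite.
Part (ii) is a stability condition of the kind used by \citet{LW}.
For strictly exogenous covariates, one may put their whole path in $\cF_0$ and take $D=\cI$.
By \eqref{eq:J}, part (ii) then says only that $\lambda_{\min}(\sum_tk_tX_tX_t\tp)\pto\infty$.
For example, it covers a one-time reform observed in two long lists.

Condition \ref{c2} defines the error of the Pareto approximation, and Condition \ref{c4} restricts its size.
Every regularly varying tail with index $\xi_t$ admits a choice with $A_t(u)\to0$ as $u\to0$ \citep[Proposition B.1.10]{dHF}.
The leading case is
\begin{equation}\label{eq:hall}
\big|y^{\alpha_t}\{1-F_t(b_t+c_ty)\}-1\big|\le C_0y^{-\beta_t}\qquad\text{for }y\ge y_0 .
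\end{equation}
Here $C_0$ and $y_0$ are fixed, $(b_t,c_t,\beta_t)$ is $\cF_{t-1}$-measurable, and $\beta_t$ lies in a fixed compact subset of $(0,\infty)$.
The location $b_t\in\R$ and scale $c_t>0$ are unrestricted, and $F_t$ need not be continuous.
Put $\rho_t=\beta_t/\alpha_t$.
Condition 2 of LSTW implies \eqref{eq:hall} with $b_t=0$.

\begin{theorem}\label{thm:main}
Under Conditions \ref{c1}--\ref{c4},
\[
\cI(\hat\theta)^{1/2}(\hat\theta-\theta_0)\Rightarrow\cN(0,I_p),
\]
and the same holds with $\cI$ or $D$ in place of $\cI(\hat\theta)$.
Under \eqref{eq:hall}, Conditions \ref{c2} and \ref{c4} hold whenever
\begin{equation}\label{eq:rate}
\sum_{t=1}^Tk_t\,(k_t/n_t)^{2\rho_t}\pto0 .
\end{equation}
\end{theorem}

Because the array is arbitrary, the convergence is uniform over any class of models on which the conditions hold uniformly.
Specializing to the setting of LSTW gives the following.

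\begin{corollary}\label{cor:lstw}
Suppose that Conditions \ref{c1} and \ref{c3}(i) and \eqref{eq:hall} hold, with $n_t=n$, $k_t=k$, $\rho_t\ge\rho$ for a constant $\rho>0$, and a fixed $\theta_0$.
Let $(X_t)$ be a fixed stationary ergodic process with $\E X_1X_1\tp$ nonsingular, and let $T\to\infty$.
\begin{enumerate}
\item If $k$ is fixed and $Tn^{-2\rho}\to0$, then
\[
\sqrt T(\hat\theta-\theta_0)\Rightarrow\cN\big(0,\E[J_k(\alpha_1)g_1g_1\tp]^{-1}\big).
\]
\item If $k\to\infty$ and $Tk(k/n)^{2\rho}\to0$, then
\[
\sqrt{Tk}(\hat\theta-\theta_0)\Rightarrow\cN\Big(0,\E\big[(1+\xi_1)^{-2}\Lambda'(X_1\tp\theta_0)^2X_1X_1\tp\big]^{-1}\Big).
\]
\end{enumerate}
\end{corollary}

Counterfactual tail indices and Pareto exponents can be studentized even when different directions of $\theta_0$ are estimated at different rates.

\begin{corollary}\label{cor:cf}
Under Conditions \ref{c1}--\ref{c4}, for any nonzero $x\in\mathcal X$ and $\Psi\in\{\Lambda,1/\Lambda\}$,
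\[
\frac{\Psi(x\tp\hat\theta)-\Psi(x\tp\theta_0)}{|\Psi'(x\tp\hat\theta)|\,\{x\tp\cI(\hat\theta)^{-1}x\}^{1/2}}\Rightarrow\cN(0,1).
\]
\end{corollary}

\section{Sharpness and efficiency}\label{sec:sharp}

Throughout this section, $(X_t,F_t)_{t\le T}$ is nonrandom.
Strictly exogenous covariates can be handled by conditioning.

\subsection{Bias at the boundary}

We refine \eqref{eq:hall} to the expansion assumed by LSTW, without their smoothness requirements:
\begin{equation}\label{eq:hall2}
1-F_t(b_t+c_ty)=y^{-\alpha_t}\{1+(d_t+o(1))y^{-\beta_t}\}\qquad\text{as }y\to\infty .
\end{equation}
The $d_t$ are bounded, and the $o(1)$ is uniform over $t$ and the array.
For a sample $z$ of size $k-1$ from $P_\alpha$, put
\[
\psi(y)=(1+\beta/\alpha)(1+y)^{-\beta}-1,\qquad
B_k(\alpha,\beta)=\E\Big[\dot\ell(\alpha;z)\sum_{j=1}^{k-1}\psi(z_j)\Big].
\]

\begin{theorem}\label{thm:bias}
Suppose that Conditions \ref{c1} and \ref{c3} and \eqref{eq:hall2} hold, $\max_tk_t/n_t\to0$, and $\sum_tk_t(k_t/n_t)^{2\rho_t}=O(1)$.
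Then $\cI^{1/2}(\hat\theta-\theta_0)-\mu\Rightarrow\cN(0,I_p)$, where
\[
\mu=\cI^{-1/2}\sum_{t=1}^Tg_t\,d_t\,B_{k_t}(\alpha_t,\beta_t)\,
\frac{\Gamma(k_t+\rho_t)\,\Gamma(n_t+1)}{\Gamma(k_t)\,\Gamma(n_t+1+\rho_t)} .
\]
For every $k\ge3$, $\alpha>1/(k-2)$ and $\beta>0$, the number $B_k(\alpha,\beta)$ has the sign of $1-\beta$.
Moreover,
\[
\lim_{k\to\infty}\frac{B_k(\alpha,\beta)}{k}=\frac{\beta(1-\beta)}{\alpha(\alpha+1)(\alpha+\beta)(\alpha+\beta+1)} .
\]
\end{theorem}

For example, take $X_t=1$ and a single distribution with $d\ne0$ and $\beta\ne1$.
If $Tk(k/n)^{2\rho}$ has a finite positive limit, then $\mu$ is bounded away from zero, whether or not $k$ is bounded.
The case $\beta=1$ is exceptional because the term $dy^{-1}$ then amounts to a shift, which self-normalization removes.

\subsection{Necessity of the growth condition}

The same threshold binds for every other procedure.
Fix $\rho,C_0>0$ and a compact interval $\cA_0\subset(1,\infty)$ with nonempty interior.
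Let $\mathcal P$ consist of the distributions $F$ that satisfy \eqref{eq:hall} with $b=0$, $y_0=1$, some $c>0$, some $\alpha=\alpha(F)\in\cA_0$, and $\beta=\rho\alpha$.

\begin{theorem}\label{thm:converse}
Let all $nT$ observations be independent with a common distribution $F\in\mathcal P$.
Suppose that $3\le k\le n$ and $Tk\to\infty$.
The following are equivalent.
\begin{enumerate}
\item $Tk(k/n)^{2\rho}\to0$.
\item There are a constant $\bar\sigma$ and statistics $\tilde\alpha$ and $\tilde\sigma\in(0,\bar\sigma]$, which may use all $nT$ observations, such that $\sqrt{Tk}\,(\tilde\alpha-\alpha(F))/\tilde\sigma\Rightarrow\cN(0,1)$ along every sequence of distributions in $\mathcal P$.
\end{enumerate}
When (i) holds, Algorithm \ref{alg} supplies such statistics.
\end{theorem}

\subsection{Efficiency}

Self-normalization discards two numbers per period.
This costs nothing when locations and scales are unknown, even for exactly Pareto data.

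\begin{theorem}\label{thm:eff}
Let $Y_{it}=b_t+c_tU_{it}^{-\Lambda(X_t\tp\theta)}$ with independent uniform $U_{it}$.
Suppose that Condition \ref{c3} holds at a fixed $\theta_0$.
Let $L\ge0$ be a bounded continuous loss with symmetric convex sublevel sets.
Every estimator $\tilde\theta$ based on the top lists satisfies
\[
\lim_{r\to\infty}\liminf\ \sup_{|\cI^{1/2}(\theta-\theta_0)|\le r}\ \sup_{(b_t,c_t)_{t\le T}}
\E L\big(\cI^{1/2}(\tilde\theta-\theta)\big)\ \ge\ \int L\diff\cN(0,I_p),
\]
and $\hat\theta$ attains equality.
\end{theorem}

\section{Summary and discussions}\label{sec:summary}

One normal approximation covers the tail regression estimator from many short lists to a few long ones.
In a balanced design it is uniformly valid exactly when $Tk(k/n)^{2\rho}\to0$, and its variance is optimal under unrestricted locations and scales.

Three limitations remain.
First, efficiency depends on the locations being unknown.
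If they are known to be zero, the ratios $Y_{(j)t}/Y_{(k)t}$ of a Pareto list carry information $(k-1)/\alpha^2$, which by \eqref{eq:J} is at least $(1+\alpha)^2J_k(\alpha)$.
Second, under serial dependence we obtain the limit law but do not study estimation of its variance.
Third, we do not address the choice of $k$ when $\rho$ is unknown.

\appendix
\section*{Appendix}

Appendix \ref{sec:proof} proves the results above.
Appendix \ref{sec:robust} extends Theorem \ref{thm:main} to mismeasured and serially dependent data.

\section{Mathematical proofs}\label{sec:proof}

\subsection{Proof of Section \ref{sec:theory} results}

Put $m_0=k_0-1$.
Fix an interval $\cA=[\ua,\oa]$ that contains $1/\Lambda(\cJ)$ in its interior and has $\ua>1/(k_0-2)$.
The last inequality is equivalent to $(1+\ua)(m_0-1)>m_0$.
Positive constants $c,C$ may depend on the fixed objects in the conditions and on the order of a moment.
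They never depend on $m$, $t$, or the position in the array.
We write $\|\cdot\|_q$ for the $L^q$ norm.

For $m\ge m_0$, define the ranks $j_1=\lceil m/(4+4\oa)\rceil$ and $j_2=m-\lfloor m/m_0\rfloor$.
They satisfy
\begin{equation}\label{eq:ranks}
\begin{gathered}
j_1\ge cm,\qquad j_2-j_1+1\ge m/4,\qquad m-j_2+1\ge\max\{2,m/m_0\},\\
(1+\oa)(j_1-1)\le m/4,\qquad (1+\ua)j_2\ge(1+c)m .
\end{gathered}
\end{equation}
On $\mathcal Z=\{z:z_1\ge\dots\ge z_m\ge0,\ z_{j_2}>0\}$, define
\[
\Delta=\log(z_{j_1}/z_{j_2}),\qquad K(z)=\min\{\e^{2\Delta},\,m(1+\Delta)^2\}\ge1 .
\]
Write $\partial_j=z_j\,\partial/\partial z_j$.
We prove three lemmas, the first of which is deterministic.

\begin{lemma}\label{lem:det}
The functions $\ell$ and $\dot\ell$ are finite and continuous on $\cA\times\mathcal Z$.
There is $\kappa_0\in(0,1)$ such that the following hold for all $m\ge m_0$, $\alpha\in\cA$, and $z\in\mathcal Z$ with $z_m>0$.
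\begin{enumerate}
\item $|\partial_j\dot\ell|\le CK(z)(z_j/z_{j_2})^\kappa$ for all $j$ and all $\kappa\in[0,\kappa_0]$.
\item $\sum_j\partial_j\dot\ell=0$ and $\sum_j|\partial_j\dot\ell|\le2m$.
\item If $z_1>z_m$, there is $y^*>0$ such that each $\partial_j\dot\ell$ has the sign of $y^*-z_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
The integrand in \eqref{eq:ell} is at most $\e^{mw}(1+\e^wz_{j_2})^{-(1+\ua)j_2}$, which decays exponentially in $|w|$.
Dominated convergence gives finiteness and continuity, and it justifies differentiating under the integral.
Set
\[
G(w)=\sum_j\log(1+\e^wz_j),\qquad \sigma_j(w)=\frac{\e^wz_j}{1+\e^wz_j},\qquad V(w)=(1+\alpha)G(w)-mw .
\]
Then $G'=\sum_j\sigma_j$ and $V$ is convex.
Let $\pi$ be the probability density proportional to $\e^{-V}$.
Differentiation and the identity $\E_\pi V'=0$ give
\begin{equation}\label{eq:ident}
\dot\ell=\frac m\alpha-\E_\pi G,\qquad
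\partial_j\dot\ell=(1+\alpha)\Cov_\pi(G,\sigma_j)-\E_\pi\sigma_j,\qquad
\sum_j\E_\pi\sigma_j=\frac m{1+\alpha}.
\end{equation}

(i) If $V'\ge\lambda>0$ on $[w_1,\infty)$, then $\pi(w+y)\le\e^{-\lambda y}\pi(w)$ for $w\ge w_1$ and $y\ge0$.
Hence
\begin{equation}\label{eq:tail}
\PP_\pi(w>w_1+y)\le\e^{-\lambda y}.
\end{equation}
The analogous bound holds on the left.
Put $w_+=C_1-\log z_{j_2}$ and $w_-=-C_1-\log z_{j_1}$.
By \eqref{eq:ranks}, we can choose constants $C_1>0$ and $c_1\in(0,1/2]$ such that
\begin{align*}
V'(w_+)&\ge(1+\ua)j_2/(1+\e^{-C_1})-m\ge c_1m,\\
V'(w_-)&\le(1+\oa)(j_1-1+m\e^{-C_1})-m\le-c_1m .
\end{align*}
So the mode $w_0$ lies in $[w_-,w_+]$.
With $\kappa\le\kappa_0\coloneqq c_1/2$ and norms taken under $\pi$, \eqref{eq:tail} yields
\[
\|w-w_0\|_4\le C(1+\Delta),\qquad \|\e^{\kappa w}\|_2\le Cz_{j_2}^{-\kappa}.
\]
If $|w-w_0|\le1$ and $j_1\le j\le j_2$, then $|w+\log z_j|\le\Delta+C_1+1$.
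On this interval, therefore, $V''\ge\sum_j\sigma_j(1-\sigma_j)\ge cm\e^{-\Delta}$.
It follows that $\pm V'(w_0\pm m^{-1/2})\ge cm^{1/2}\e^{-\Delta}$, and \eqref{eq:tail} gives $\|w-w_0\|_4\le C\e^{\Delta}m^{-1/2}$.
Together the two bounds show that $m\|w-w_0\|_4^2\le CK(z)$.

Now $0\le G'\le m$ and $0\le\sigma_j'\le\sigma_j\le(\e^wz_j)^\kappa$.
With $w'$ an independent copy of $w$,
\begin{align*}
0\le\Cov_\pi(G,\sigma_j)&=\tfrac12\E[\{G(w)-G(w')\}\{\sigma_j(w)-\sigma_j(w')\}]\\
&\le mz_j^\kappa\E[(w-w')^2\e^{\kappa w}]\le CK(z)(z_j/z_{j_2})^\kappa .
\end{align*}
Also $\E_\pi\sigma_j\le C(z_j/z_{j_2})^\kappa$, so (i) follows from \eqref{eq:ident}.

(ii) The derivatives sum to zero by scale invariance.
In \eqref{eq:ident}, each is a difference of two nonnegative terms, and the subtracted terms sum to $m/(1+\alpha)$.

(iii) Put $H(w)=(1+\alpha)\{G(w)-\E_\pi G\}-1$ and $\Xi(w)=\int_w^\infty H\pi$.
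The function $H$ increases strictly from a negative limit to $+\infty$, and $\E_\pi H=-1$.
Hence $\Xi$ rises from $-1$ to a positive maximum and then falls to $0$.
It has exactly one sign change, at some $w^*$.
By \eqref{eq:ident} and Fubini's theorem, $\partial_j\dot\ell=\E_\pi[\sigma_jH]=\chi(z_j)$, where
\[
\chi(y)=\int\mathcal K(w,y)\,\Xi(w)\diff w,\qquad \mathcal K(w,y)=\frac{\e^wy}{(1+\e^wy)^2}.
\]
The ratio
\[
\frac{\mathcal K(w,y)}{\mathcal K(w^*,y)}=\e^{w-w^*}\Big(\frac{1+\e^{w^*}y}{1+\e^wy}\Big)^2
\]
is strictly decreasing in $y$ when $w>w^*$, where $\Xi>0$.
It is strictly increasing in $y$ when $w<w^*$, where $\Xi<0$.
Thus $\chi(y)/\mathcal K(w^*,y)$ is continuous and strictly decreasing.
Since $\sum_j\chi(z_j)=0$ and $z_1>z_m$, it has a zero $y^*$.
\end{proof}

The second lemma describes the exact Pareto model uniformly in $m$.
Let $z_1\ge\dots\ge z_m$ be an ordered sample from $P_{\alpha_0}$, where $\alpha_0\in\cA$.
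Write $s=\dot\ell(\alpha_0;z)$, $J=J_{m+1}(\alpha_0)$, and
\[
\phi(y)=\frac1{\alpha_0}-\log(1+y)-\frac{\alpha_0+2}{\alpha_0}\Big(\frac1{1+y}-\frac{\alpha_0}{1+\alpha_0}\Big).
\]
Under $P_{\alpha_0}$, direct integration shows that $\phi$ has mean zero and variance $v_0=\alpha_0^{-2}(1+\alpha_0)^{-2}$.

\begin{lemma}\label{lem:ideal}
The following hold uniformly in $m\ge m_0$ and $\alpha,\alpha_0\in\cA$, for each $q\in[2,\infty)$.
\begin{enumerate}
\item $\PP(z_{j_2}\le y)\le Cy^2$, $\ \PP(z_{j_1}>y)\le C(1+y)^{-\alpha_0}$, and $\|K(z)\|_q\le C$.
\item $\|\dot\ell(\alpha;z)-\E\dot\ell(\alpha;z)\|_q\le C\sqrt m$.
\item $\E[\ell(\alpha;z)-\ell(\alpha_0;z)]\le-cm(\alpha-\alpha_0)^2$.
\item $\E s=0$ and $mv_0-J=\|s-\sum_j\phi(z_j)\|_2^2\le C$.
\item Let $\mathcal R=\ell(\alpha_0+\tau;z)-\ell(\alpha_0;z)-\tau s+\tau^2J/2$.
If $\tau\to0$ with $m\tau^2$ bounded, then $\E\mathcal R=o(m\tau^2)$ and $\|\mathcal R\|_q=o(\sqrt m|\tau|)$.
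\item $cm\le J\le Cm$, and the functions $J_{m+1}(\cdot)/m$ are equicontinuous on $\cA$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $N=m-j_2+1$.
A union bound over subsets, the inequality $\binom mj\le(\e m/j)^j$, and \eqref{eq:ranks} give
\[
\PP(z_{j_2}\le y)\le(Cy)^N,\qquad \PP(z_{j_1}>y)\le\{C(1+y)^{-\alpha_0}\}^{j_1}.
\]
These imply the two tail bounds, and they show that every moment of $\Delta$ is bounded.
Since $N,j_1\ge cm$, they also bound $\E\e^{2q\Delta}$ uniformly over $m\ge m(q)$, for some $m(q)$.
Use $K\le\e^{2\Delta}$ for such $m$, and $K\le m(1+\Delta)^2$ for the others.

(ii) Let $x_1,\dots,x_m$ be the logarithms of the unsorted sample.
Their common density $\alpha_0\e^x(1+\e^x)^{-1-\alpha_0}$ is log-concave, with bounded variance.
A log-concave law on $\R$ satisfies the Poincar\'e inequality $\Var f\le C\E|\nabla f|^2$, with $C$ a universal multiple of its variance \citep{Bobkov}.
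Product measures inherit the same constant.
For centered $f$, applying the inequality to $|f|^{q/2}$ gives
\[
\|f\|_q^q\le\|f\|_{q/2}^q+C\|f\|_q^{q-2}\,\||\nabla f|\|_q^2 .
\]
Induction over $q=2,4,8,\dots$ yields $\|f\|_q\le C\||\nabla f|\|_q$ for these $q$.
By Lemma \ref{lem:det}, $\dot\ell$ is a Lipschitz function of $x$ with $|\nabla_x\dot\ell|\le C\sqrt mK(z)$.
Now use (i).

(iii) The left side is minus the Kullback--Leibler divergence between the laws of $z^*=z/z_1$ under $\alpha_0$ and $\alpha$.
A random permutation of $z^*$ produces $\lfloor m/2\rfloor$ independent copies of $(x_1-x_2)^2$.
By data processing, the divergence is at least $\lfloor m/2\rfloor d_H^2$, where $d_H$ is the Hellinger distance between the two laws of $(x_1-x_2)^2$.

A $P_\alpha$ variable is the ratio of independent $\mathrm{Gamma}(1)$ and $\mathrm{Gamma}(\alpha)$ variables.
Thus $(x_1-x_2)^2$ has mean $2(\log\Gamma)''(1)+2(\log\Gamma)''(\alpha)$, whose derivative is bounded away from zero on $\cA$.
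Its second moment is bounded, so by the Cauchy--Schwarz inequality the two means differ by at most $Cd_H$.
Hence $d_H\ge c|\alpha-\alpha_0|$.

(iv) Given $z^*$, the variable $\log z_1$ has the density $\pi$ from the proof of Lemma \ref{lem:det}, formed at $(\alpha_0,z^*)$.
Put $S=m/\alpha_0-\sum_j\log(1+z_j)$.
The first and third identities in \eqref{eq:ident} give
\[
s=\E[S\mid z^*]=\E\Big[\sum_j\phi(z_j)\Bigm|z^*\Big].
\]
This proves the equalities in (iv).
It also shows that $s$ is the best $L^2$ approximation of $\sum_j\phi(z_j)$ by a function of $z^*$.

Let $\varphi(x)=\phi(\e^x)$.
Then $\varphi'=-\sigma+(1+2/\alpha_0)\sigma(1-\sigma)$ with $\sigma=\e^x/(1+\e^x)$, so $\varphi'$ and $\varphi''$ are bounded.
Since $\sigma(x_1)\sim\mathrm{Beta}(1,\alpha_0)$, we have $\E\varphi'(x_1)=0$.
Put $\bar x=m^{-1}\sum_jx_j-\E x_1$.
The sum $\sum_j\varphi(x_j-\bar x)$ is a function of $z^*$.
It differs from $\sum_j\varphi(x_j)$ by at most $|\bar x|\,|\sum_j\varphi'(x_j)|+Cm\bar x^2$, which is bounded in $L^2$.

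(v) The same conditional law gives
\[
\ell(\alpha_0+\tau;z)-\ell(\alpha_0;z)=m\{\log(1+\tau/\alpha_0)-\tau/\alpha_0\}+\log\E[\e^{\tau S}\mid z^*].
\]
Between $0$ and $\tau$, the third derivative of the last term is at most
\[
8\E[|S|^3\e^{|\tau S|}\mid z^*]\,\E[\e^{|\tau S|}\mid z^*]
\]
in absolute value.
As $-S$ is a centered sum of $m$ exponential variables, this bound is $O(m^{3/2})$ in $L^q$ when $\tau$ is small and $m\tau^2$ is bounded.
Taylor's formula and $J=m/\alpha_0^2-\E\Var(S\mid z^*)$ now give
\[
\mathcal R=\tfrac12\tau^2\{\Var(S\mid z^*)-\E\Var(S\mid z^*)\}+O_{L^q}(m^{3/2}|\tau|^3).
\]
The first term is centered and is $O(m\tau^2)$ in $L^q$.
This proves (v) along sequences with $m\tau^2\to0$, and it shows that $\mathcal R$ is eventually bounded in every $L^q$.
By a subsequence argument, it remains to show that $\mathcal R\pto0$ when $m\tau^2$ has a positive limit.
In that case $m\to\infty$.

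Put $c_*=(\alpha_0+2)/\{\alpha_0(1+\alpha_0)\}$.
Let $\mathcal L$ be the likelihood ratio of the full sample for the alternative under which $\e^{-c_*\tau}z_j$ is drawn from $P_{\alpha_0+\tau}$.
The log density of one observation $y$ is
\[
\log(\alpha_0+\tau)-c_*\tau-(1+\alpha_0+\tau)\log(1+\e^{-c_*\tau}y).
\]
Its first derivative at $\tau=0$ is $\phi(y)$, and its second and third derivatives are bounded near zero.
The law of large numbers, the information identity and (iv) imply
\[
\log\mathcal L=\tau\sum_j\phi(z_j)-\tfrac12m\tau^2v_0+o_p(1)=\tau s-\tfrac12\tau^2J+o_p(1).
\]
The log likelihood ratio of one observation is at most $C|\tau|\{1+\log(1+y)\}$ in absolute value.
Hence $\E\mathcal L^2\le(1+C\tau^2)^m\le C$.
By Jensen's inequality, also $\E\e^{2\tau s}\le\E\e^{2\tau S}\le C$.
Therefore $\mathcal L-\e^{\tau s-\tau^2J/2}\to0$ in $L^1$.
Rescaling does not change the law of $z^*$, so $\E[\mathcal L\mid z^*]=\exp\{\ell(\alpha_0+\tau;z)-\ell(\alpha_0;z)\}$.
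Conditioning on $z^*$ gives $\e^{\tau s-\tau^2J/2}(\e^{\mathcal R}-1)\to0$ in $L^1$.
Since $\tau s-\tau^2J/2=O_p(1)$, we get $\mathcal R\pto0$.

(vi) The upper bound is in (iv).
The lower bound follows from (iii) and (v) by letting $\tau\to0$ with $m$ fixed.
Lemma \ref{lem:det}(ii) gives $\sup_{\cA}|\dot\ell|\le C_m(1+\max_j|\log z_j|)$, so each $J_{m+1}$ is continuous.
By (iv), $J_{m+1}/m$ converges uniformly on $\cA$ as $m\to\infty$, and equicontinuity follows.
\end{proof}

The third lemma allows a perturbation that depends on the sample in an arbitrary way and may create ties.

\begin{lemma}\label{lem:perturb}
Let $z$ be as in Lemma \ref{lem:ideal}.
There are functions $\Omega\ge2$ and $\Upsilon\ge0$ of $(\alpha_0,z)$, with $\PP(\Omega>y)\le Cy^{-2}$ and $\E\Upsilon\le Cm$, that have the following property.
If $\varepsilon\Omega\le1$, $\tilde z_1\ge\dots\ge\tilde z_m\ge0$, and
\begin{equation}\label{eq:env}
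|\tilde z_j-z_j|\le\varepsilon(1+z_j)^{1+\alpha_0/2}\qquad\text{for all }j,
\end{equation}
then $\tilde z\in\mathcal Z$ and $\sup_{\alpha\in\cA}|\dot\ell(\alpha;\tilde z)-\dot\ell(\alpha;z)|\le\varepsilon\Upsilon$.
\end{lemma}

\begin{proof}
Put $\omega(y)=(1+y)^{1+\alpha_0/2}/y$ and $\Omega=2\max\{\omega(z_{j_1}),\omega(z_{j_2})\}$.
Then $\Omega\le C\{(1+z_{j_1})^{\alpha_0/2}+1/z_{j_2}\}$, and Lemma \ref{lem:ideal}(i) gives its tail bound.

Fix $\kappa=\min\{\kappa_0,\ua/8,1/4\}$.
Join $z$ to $\tilde z$ by the path
\[
z_j(r)=\{(1-r)z_j^\kappa+r\tilde z_j^\kappa\}^{1/\kappa},\qquad 0\le r\le1 .
\]
Its coordinates are ordered, and they are positive for $r<1$.
If $\varepsilon\Omega\le1$, then $z_j(r)/z_j\in[1/2,3/2]$ for $j\in\{j_1,j_2\}$.
So $z(r)\in\mathcal Z$ and $K(z(r))\le CK(z)$.
The derivative of $\log z_j(r)$ is $(\tilde z_j^\kappa-z_j^\kappa)/\{\kappa z_j(r)^\kappa\}$, and its denominator cancels the factor $z_j(r)^\kappa$ in Lemma \ref{lem:det}(i).
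Integrate along the path, using continuity at $r=1$ and $|y^\kappa-1|\le|y-1|$ for $y\ge0$.
This gives
\[
|\dot\ell(\alpha;\tilde z)-\dot\ell(\alpha;z)|
\le CK(z)z_{j_2}^{-\kappa}\sum_j|\tilde z_j^\kappa-z_j^\kappa|
\le\varepsilon\,CK(z)z_{j_2}^{-\kappa}\sum_jz_j^\kappa\omega(z_j)\eqqcolon\varepsilon\Upsilon .
\]

To bound $\E\Upsilon$, take the conjugate exponents $q=3/(2\kappa)$ and $q'=3/(3-2\kappa)$.
Because $\kappa q=3/2<2$, Lemma \ref{lem:ideal}(i) and H\"older's inequality give $\|K(z)z_{j_2}^{-\kappa}\|_q\le C$.
The function $y^\kappa\omega(y)$ is bounded in $L^{q'}(P_{\alpha_0})$, because $(1-\kappa)q'<1$ and $(\kappa+\alpha_0/2)q'\le3\alpha_0/4$.
The sum over $j$ does not depend on the ordering, so its $L^{q'}$ norm is at most $Cm$.
Hence $\E\Upsilon\le Cm$.
\end{proof}

With these lemmas we can prove the main theorem.

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 0: reductions.}
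Adjoin independent randomizers to each period and apply the randomized probability integral transform.
Then $Y_{it}=Q_t(U_{it})$, where the $U_{it}$ are $\cF_t$-measurable and, given $\cF_{t-1}$, independent and uniform.
Let $U_{(1)t}<U_{(2)t}<\cdots$ be their order statistics, and set
\[
U_t=U_{(k_t)t},\qquad z_{jt}=\Big(\frac{U_{(j)t}}{U_t}\Big)^{-\xi_t}-1,\qquad
\tilde z_{jt}=\frac{Y_{(j)t}-Y_{(k_t)t}}{a_t(U_t)},\qquad j\le m_t .
\]
Given $\cF_{t-1}$, the variable $U_t$ has the Beta law of Condition \ref{c4}, and $z_t$ is an ordered sample from $P_{\alpha_t}$ that is independent of $U_t$.
Condition \ref{c2} gives \eqref{eq:env} with $\varepsilon_t=A_t(U_t)$.
We attach a subscript $t$ to $s,J,\phi,\Omega,\Upsilon$ when they are formed from $(\alpha_t,z_t)$.

Put $x_t=D^{-1/2}X_t$ and $\gamma_t=D^{-1/2}g_t$.
Lemma \ref{lem:ideal}(vi) gives $c\cI\le\sum_tm_tX_tX_t\tp\le C\cI$.
Hence there is a nonrandom sequence $\eta\to0$ such that, with probability tending to one,
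\begin{equation}\label{eq:loc}
\sum_tm_t|x_t|^2\le C,\qquad \max_t|x_t|\le\eta,\qquad \sum_tm_t\delta_t^2\le\eta^2 .
\end{equation}
The partial sums and maxima here are predictable.
From all sums below, delete the periods from the first one at which a bound fails onward.
With probability tending to one this changes nothing, so we may assume that \eqref{eq:loc} always holds.

Extend $1/\Lambda$ from $\cJ$ to a continuously differentiable function $\lambda:\R\to\cA$ with bounded derivative.
For $h\in\R^p$, put $\tau_t(h)=\lambda(X_t\tp\theta_0+x_t\tp h)-\alpha_t$ and
\[
\LL(h)=\sum_t\{\ell(\alpha_t+\tau_t(h);z_t)-\ell(\alpha_t;z_t)\}.
\]
Define $\tilde\LL$ in the same way from $\tilde z_t$.
Whenever $\tilde\LL$ is finite, $\hat h=D^{1/2}(\hat\theta-\theta_0)$ maximizes it over $\mathcal H=D^{1/2}(\Theta-\theta_0)$.

\emph{Step 1: comparison with Pareto data.}
Let $\cE$ be the event that $\varepsilon_t\Omega_t\le1$ for all $t$.
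Lemma \ref{lem:perturb} gives $\PP(\cE^c)\le C\E\sum_t\delta_t^2\to0$.
On $\cE$, the function $\tilde\LL$ is finite and continuous, and
\begin{equation}\label{eq:compare}
|\tilde\LL(h)-\LL(h)|\le R|h|\quad\text{for all }h,\qquad R=C\sum_t|x_t|\min\{\varepsilon_t,1\}\Upsilon_t .
\end{equation}
By the Cauchy--Schwarz inequality, $\E R\le C\E\sum_tm_t|x_t|\delta_t\le C\eta\to0$.

\emph{Step 2: the rate.}
Write $\LL=\bar\LL+M$, where $\bar\LL$ sums the conditional means of the terms given $\cF_{t-1}$.
By Lemma \ref{lem:ideal}(iii) and Condition \ref{c3}, with probability tending to one,
\begin{equation}\label{eq:drift}
\bar\LL(h)\le-c\sum_tm_t(x_t\tp h)^2\le-c'|h|^2\qquad\text{for all }h\in\mathcal H .
\end{equation}
Fix $q>\max\{p,2\}$.
Suppose that martingale differences $\zeta_t$ satisfy $\E[|\zeta_t|^q\mid\cF_{t-1}]\le v_t^q$, with $\sum_tv_t^2\le v^2$ for a constant $v$.
Rosenthal's inequality \citep[Theorem 2.12]{HH} then gives
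\begin{equation}\label{eq:ros}
\Big\|\sum_t\zeta_t\Big\|_q\le Cv .
\end{equation}
Together with Lemma \ref{lem:ideal}(ii) and \eqref{eq:loc}, this shows that $\sup_h\||\nabla M(h)|\|_q\le C$.

Let $\mathbb B_r$ be the ball of radius $r$ about zero.
Morrey's inequality states that, for $h,h'\in\mathbb B_r$,
\begin{equation}\label{eq:morrey}
|M(h)-M(h')|\le C|h-h'|^{1-p/q}\Big(\int_{\mathbb B_r}|\nabla M|^q\Big)^{1/q},
\end{equation}
with $C$ independent of $r$.
Since $M(0)=0$, we get $\E\sup_{\mathbb B_r}|M|\le Cr$.
Summing over dyadic shells gives $\E\sup_{|h|\ge r}|M(h)|/|h|^2\le C/r$.
As $\tilde\LL(\hat h)\ge\tilde\LL(0)=0$, this bound, \eqref{eq:compare} and \eqref{eq:drift} imply that $\hat h=O_p(1)$.

\emph{Step 3: the expansion.}
Put $Z=\sum_t\gamma_ts_t$, which is $O_p(1)$ by \eqref{eq:ros}.
Uniformly over $t$ and bounded $h$, we have $\tau_t(h)=\gamma_t\tp h+o(|x_t|)$.
Lemma \ref{lem:ideal}(v) and \eqref{eq:loc} give
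\[
\bar\LL(h)=-\tfrac12\sum_tJ_t(\gamma_t\tp h)^2+o(1)=-\tfrac12|h|^2+o_p(1)
\]
uniformly on bounded sets.
For fixed $h$, the same lemma shows that $M(h)-h\tp Z$ is a sum of martingale differences with conditional $L^q$ norms $o(\sqrt{m_t}|x_t|)$.
It therefore tends to zero by \eqref{eq:ros}.
By \eqref{eq:morrey}, the convergence in probability is uniform on bounded sets.
Hence $\tilde\LL(h)=h\tp Z-|h|^2/2+o_p(1)$ uniformly on bounded sets.
With probability tending to one, $Z\in\mathcal H$, so that $\tilde\LL(\hat h)\ge\tilde\LL(Z)$.
We conclude that
\begin{equation}\label{eq:lin}
\hat h=Z+o_p(1).
\end{equation}

\emph{Step 4: normality.}
A single long list may contribute a non-negligible part of $Z$, so we split such lists.
In periods with $m_t>1/\eta$, replace $s_t$ by $\sum_j\phi_t(z_{jt})$.
By Lemma \ref{lem:ideal}(iv), the mean square of the total change is at most $C\E\sum_{m_t>1/\eta}|x_t|^2\le C\eta$.
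Within each such period, reveal the $m_t$ values $z_{jt}$ one at a time, in the order of the individuals' labels.
In that order they are conditionally independent with law $P_{\alpha_t}$.

The result is a martingale with increments $\gamma_ts_t$ for short lists and $\gamma_t\phi_t(z_{jt})$ for long ones.
Its conditional variance is $\sum_tJ_t\gamma_t\gamma_t\tp+O(\eta)\pto I_p$.
Its conditional fourth moments sum to at most
\[
C\sum_{m_t\le1/\eta}m_t^2|x_t|^4+C\sum_tm_t|x_t|^4\le C\eta .
\]
The martingale central limit theorem \citep[Corollary 3.1]{HH} gives $u\tp Z\Rightarrow\cN(0,1)$ for every $\cF_0$-measurable unit vector $u$.
Thus $\hat h\Rightarrow\cN(0,I_p)$.

\emph{Step 5: studentization.}
We have $\hat\theta-\theta_0\pto0$.
By Lemma \ref{lem:ideal}(vi), the ratio of the weights on $X_tX_t\tp$ in $\cI(\hat\theta)$ and in $\cI$ tends to one uniformly in $t$.
Therefore $O=\cI(\hat\theta)^{1/2}D^{-1/2}$ satisfies $O\tp O\pto I_p$.
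As a product of two positive semidefinite matrices, $O$ has nonnegative real eigenvalues.
The only orthogonal matrix with this property is $I_p$, so $O\pto I_p$ by compactness.
The same argument applies to $\cI^{1/2}D^{-1/2}$.

\emph{Step 6: the class \eqref{eq:hall}.}
Evaluate \eqref{eq:hall} at $y=u^{-\xi_t}(1\pm Cu^{\rho_t})$.
For a large $C$ and a small fixed $u_0$, the two resulting tail probabilities lie on opposite sides of $u$ whenever $u\le u_0$.
Hence
\begin{equation}\label{eq:quant}
|u^{\xi_t}(Q_t(u)-b_t)/c_t-1|\le Cu^{\rho_t}\qquad\text{for }u\le u_0 .
\end{equation}
Condition \ref{c2} thus holds with $a_t(u)=c_tu^{-\xi_t}$, $A_t(u)=2Cu^{\rho_t}$ for $u\le u_0$, and $A_t(u)=\infty$ otherwise.
For each integer $N\ge1$,
\[
\E U_t^N=\prod_{j=0}^{N-1}\frac{k_t+j}{n_t+1+j}\le(Nk_t/n_t)^N .
\]
Jensen's inequality gives $\delta_t\le C(k_t/n_t)^{\rho_t}$, so \eqref{eq:rate} implies Condition \ref{c4}.
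\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:lstw} and \ref{cor:cf}]
For Corollary \ref{cor:lstw}, let $D$ be the inverse of the stated variance, multiplied by $T$ in case (i) and by $Tk$ in case (ii).
Condition \ref{c3}(ii) follows from the ergodic theorem and \eqref{eq:J}.
For Corollary \ref{cor:cf}, use \eqref{eq:lin} and Step 4 with $u=D^{-1/2}x/|D^{-1/2}x|$.
Step 5 gives $x\tp\cI(\hat\theta)^{-1}x/x\tp D^{-1}x\pto1$, and the mean value theorem completes the proof.
\end{proof}

\subsection{Proof of Section \ref{sec:sharp} results}

\begin{proof}[Proof of Theorem \ref{thm:bias}]
By invariance, take $b_t=0$ and $c_t=1$.
Take also $D=\cI$.
Beyond a fixed point, $y^{-\alpha_t}(1+d_ty^{-\beta_t})$ is strictly decreasing.
Let $Q_t^\circ$ be its inverse there.
For arbitrary $\epsilon>0$, evaluate this function and \eqref{eq:hall2} at $y=u^{-\xi_t}\{1+(\xi_td_t\pm\epsilon)u^{\rho_t}\}$.
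This shows that both $Q_t(u)$ and $Q_t^\circ(u)$ equal $u^{-\xi_t}\{1+(\xi_td_t+o(1))u^{\rho_t}\}$ as $u\to0$, uniformly.

The moments in Step 6 give $\sum_tm_tU_t^{2\rho_t}=O_p(1)$ and $\sum_t\E U_t^{4\rho_t}\to0$.
In particular, $\max_tU_t\pto0$.
We condition on $(U_t)_{t\le T}$.
By tightness, it suffices to treat nonrandom values with $\max_tU_t\to0$ and $\sum_tm_tU_t^{2\rho_t}=O(1)$.
Define
\[
z_{jt}^\circ=\frac{Q_t^\circ(U_{(j)t})}{Q_t^\circ(U_t)}-1,\qquad
\tilde z_{jt}=\frac{Y_{(j)t}-Y_{(k_t)t}}{Q_t^\circ(U_t)} .
\]
Then \eqref{eq:env} holds with $z_t^\circ$ in place of $z$ and with nonrandom $\varepsilon_t=o(U_t^{\rho_t})$.
Thus $\sum_tm_t\varepsilon_t^2\to0$.

The vector $z_t^\circ$ is an ordered sample from the survival function
\[
(1-e_t)(1+y)^{-\alpha_t}+e_t(1+y)^{-\alpha_t-\beta_t},\qquad
e_t=\frac{d_tQ_t^\circ(U_t)^{-\beta_t}}{1+d_tQ_t^\circ(U_t)^{-\beta_t}}=(d_t+o(1))U_t^{\rho_t}.
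\]
This law has density $1+e_t\psi_t$ with respect to $P_{\alpha_t}$, where $\psi_t$ is $\psi$ at $(\alpha_t,\beta_t)$.
Let $\PP_1$ be the law of the array $(z_t^\circ)$, and let $\PP_0$ be the corresponding law with all $e_t=0$.
The $\psi_t$ are bounded and are centered under $\PP_0$.
Also $\max_t|e_t|\to0$ and $\sum_tm_te_t^2=O(1)$.
So, under $\PP_0$,
\[
\log\frac{\diff\PP_1}{\diff\PP_0}=W-\tfrac12\Var W+o_p(1),\qquad W=\sum_te_t\sum_j\psi_t(z_{jt}).
\]
Choose $\eta\ge\max_t|e_t|$.
Step 4 then applies to $(Z,W)$, and gives joint asymptotic normality along any subsequence on which their covariance matrix converges.
By Le Cam's first lemma, $\PP_1$ is contiguous to $\PP_0$.

Steps 1--3 derive \eqref{eq:lin} from \eqref{eq:env} and from statements in probability about $\cE$, $R$, $M$ and $Z$.
These objects are functions of the array $(z_t)$ alone.
By contiguity, the statements remain true with $(z_t^\circ)$ in its place, and so does \eqref{eq:lin}.
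Under $\PP_0$ we have $\Cov(Z,W)=\sum_t\gamma_te_tB_t$, where $B_t=B_{k_t}(\alpha_t,\beta_t)$ and $|B_t|\le Cm_t$.
Since $\sum_tm_t|\gamma_t|U_t^{\rho_t}=O(1)$, Le Cam's third lemma yields
\[
\hat h-\sum_t\gamma_td_tB_tU_t^{\rho_t}\Rightarrow\cN(0,I_p).
\]
This holds conditionally, and hence unconditionally.

The ratio of Gamma functions in $\mu$ is $\E U_t^{\rho_t}$.
By log-convexity of $\Gamma$,
\[
\frac{\E U_t^{2\rho_t}}{(\E U_t^{\rho_t})^2}\le\frac{\Gamma(k_t+2\rho_t)\Gamma(k_t)}{\Gamma(k_t+\rho_t)^2}\le1+\frac C{k_t}.
\]
The random centering therefore has mean $\mu$ and variance at most $C\max_t|\gamma_t|^2\sum_tk_t(k_t/n_t)^{2\rho_t}$, which tends to zero.
This proves the limit law.

For the sign, take $k_0=k$ and an interval $\cA$ containing $\alpha$ in Lemma \ref{lem:det}.
Put
\[
f(y)=\frac{(1+y)^{1-\beta}-1}{y}=(1-\beta)\int_0^1(1+ry)^{-\beta}\diff r .
\]
This function is bounded, and $s=\dot\ell(\alpha;z)$ is Lipschitz in the variables $\log z_j$.
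Integration by parts in each of them has no boundary terms and gives
\[
\E\sum_jf(z_j)\,\partial_js=\E\Big[s\sum_j\big\{(\alpha+\beta)(1+z_j)^{-\beta}-(1+\alpha)(1+z_j)^{-1}\big\}\Big].
\]
By \eqref{eq:ident}, $\E[\sum_j(1+z_j)^{-1}\mid z^*]$ is constant.
As $\E s=0$, the right side equals $\alpha B_k(\alpha,\beta)$.
By Lemma \ref{lem:det}(ii),
\[
\sum_jf(z_j)\,\partial_js=\sum_j\{f(z_j)-f(y^*)\}\,\partial_js .
\]
The function $f$ is strictly decreasing if $\beta<1$, zero if $\beta=1$, and strictly increasing if $\beta>1$.
By Lemma \ref{lem:det}(iii), the last sum almost surely has the sign of $1-\beta$.

Finally, $1+\psi=\diff P_{\alpha+\beta}/\diff P_\alpha$.
With $\phi$ formed at $\alpha$, Lemma \ref{lem:ideal}(iv) gives
\[
\frac{B_k(\alpha,\beta)}{k}\to\int\phi\diff P_{\alpha+\beta}
=\frac{\beta}{\alpha(\alpha+\beta)}-\frac{(\alpha+2)\beta}{\alpha(\alpha+1)(\alpha+\beta+1)},
\]
which simplifies to the stated limit.
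\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Suppose (i).
Apply Corollary \ref{cor:cf} with $X_t=1$, the logistic link, a large interval $\Theta$, and $\Psi=1/\Lambda$.
The standard error of $\tilde\alpha=1/\Lambda(\hat\theta)$ is $\{TJ_k(\tilde\alpha)\}^{-1/2}\le C(Tk)^{-1/2}$.
This gives (ii).

Conversely, suppose that (ii) holds and that $Tk(k/n)^{2\rho}\ge c>0$ along a subsequence.
Fix $\alpha_0$ in the interior of $\cA_0$, and fix $h>0$.
Put
\[
\tau=h/\sqrt{Tk},\qquad \alpha_1=\alpha_0+\tau,\qquad \beta_1=\rho\alpha_1,\qquad y_*=(C_0\beta_1/\tau)^{1/\beta_1}.
\]
Let $1-F^0(y)=y^{-\alpha_0}$ for $y\ge1$.
Let $F^1=F^0$ up to $y_*$, and let $1-F^1(y)=y_*^\tau y^{-\alpha_1}$ beyond it.
Eventually $y_*\ge1$.
With $c_1=y_*^{\tau/\alpha_1}\ge1$, the quantity $(y/c_1)^{\alpha_1}\{1-F^1(y)\}-1$ vanishes for $y\ge y_*$.
For $c_1\le y\le y_*$, its absolute value is
\[
1-(y/y_*)^\tau\le\tau\log(y_*/y)\le(\tau/\beta_1)(y_*/y)^{\beta_1}\le C_0(y/c_1)^{-\beta_1}.
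\]
So $F^0,F^1\in\mathcal P$ eventually.

The Kullback--Leibler divergence between the laws of the two full samples is
\[
nTy_*^{-\alpha_0}\{\tau/\alpha_0-\log(1+\tau/\alpha_0)\}
\le CnT\tau^{2+1/\rho}=Ch^{2+1/\rho}\{Tk(k/n)^{2\rho}\}^{-1/(2\rho)} .
\]
The inequality holds eventually, with $C$ independent of $h$, because $\tau^\tau\to1$.
By Pinsker's inequality, the total variation distance is eventually at most $Ch^{1+1/(2\rho)}$ along the subsequence.

Let $\Phi$ be the standard normal distribution function.
By (ii), the probability of $\{\tilde\alpha\le\alpha_0\}$ tends to $1/2$ under $F^0$.
Under $F^1$, its upper limit is at most $\Phi(-h/\bar\sigma)$.
Hence $1/2-\Phi(-h/\bar\sigma)\le Ch^{1+1/(2\rho)}$ for every $h>0$.
This is false for small $h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eff}]
Fix a row of the array and a finite set of values of $\theta$.
The list in period $t$ is equivalent to the triple consisting of $\bY_t^*$, $\log(Y_{(1)t}-Y_{(k_t)t})$ and $Y_{(k_t)t}$.
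The first component does not involve $(b_t,c_t)$.
The second is $\log c_t$ plus a term free of $(b_t,c_t)$.
The third is $b_t$ plus a term free of $b_t$.

Draw all $\log c_t$ uniformly from $[-r_1,r_1]$ and all $b_t$ uniformly from $[-r_2,r_2]$, independently.
A shift by $y$ changes the uniform law on $[-r,r]$ by at most $\min\{1,|y|/(2r)\}$ in total variation.
Choose $r_1$ large and then $r_2$ large.
For each of the finitely many $\theta$, the law of the triples is then arbitrarily close to the law in which the last two components are replaced by independent uniform variables.
Since $L$ is bounded, there is a randomized estimator based on $(\bY_t^*)$ whose risk at each of these $\theta$ exceeds the supremum of the risk of $\tilde\theta$ over $(b_t,c_t)$ by an arbitrarily small amount.

The log likelihood ratio of $(\bY_t^*)$ at $\theta_0+\cI^{-1/2}h$ is exactly $\LL(h)$, with $D=\cI$.
By Steps 3 and 4, $\LL(h)=h\tp Z-|h|^2/2+o_p(1)$ and $Z\Rightarrow\cN(0,I_p)$.
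For experiments with this expansion, the local asymptotic minimax theorem \citep[Theorem 3.11.5]{vdVW} states that the supremum, over finite sets of $h$, of the lower limit of the maximal risk is at least $\int L\diff\cN(0,I_p)$.
The finite set that comes within a given distance of this bound is determined by the Gaussian limit experiment, and not by the estimator.
The lower bound follows.

For attainment, take any sequence $\theta$ with $|\cI^{1/2}(\theta-\theta_0)|\le r$.
Conditions \ref{c1}--\ref{c4} hold at $\theta$ with $A_t=0$ and, as in Step 5, with $D=\cI(\theta_0)$.
By Theorem \ref{thm:main}, the risk of $\hat\theta$ converges to $\int L\diff\cN(0,I_p)$.
\end{proof}

\section{Robustness to measurement error and serial dependence}\label{sec:robust}

LSTW show that independent measurement errors of smaller order leave the weak limit of one list unchanged.
Lemma \ref{lem:perturb} gives a conclusion for the estimator itself, and it needs no independence.

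\begin{proposition}\label{prop:error}
Suppose that Conditions \ref{c1} and \ref{c3}, \eqref{eq:hall} and \eqref{eq:rate} hold.
Let the reported lists $\tilde Y_{(1)t}\ge\dots\ge\tilde Y_{(k_t)t}$ satisfy $|\tilde Y_{(j)t}-Y_{(j)t}|\le\epsilon_t|Y_{(j)t}-b_t|$, where the $\epsilon_t$ are nonrandom and $\sum_tk_t\epsilon_t^2\to0$.
Then Theorem \ref{thm:main} holds for the estimator computed from the reported lists.
\end{proposition}

\begin{proof}
When $U_t\le u_0$, \eqref{eq:quant} gives $|Y_{(j)t}-b_t|/a_t(U_t)\le C(1+z_{jt})$ for $j\le k_t$, with $z_{k_tt}=0$.
So the reported excesses satisfy \eqref{eq:env} with $\varepsilon_t=A_t(U_t)+C\epsilon_t$.
The proof of Theorem \ref{thm:main} then applies with $C(\delta_t+\epsilon_t)$ in place of $\delta_t$.
\end{proof}

Next, the same people may appear in successive lists.
Let $\tilde\alpha(j)$ be the supremum of $|\PP(A\cap B)-\PP(A)\PP(B)|$ over $t$, over events $A$ determined by the cross sections up to $t$, and over events $B$ determined by those from $t+j$ onward.
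Let $s_t$ be as in Step 0.

\begin{proposition}\label{prop:mixing}
Let $(X_t,F_t)$ be nonrandom, and let each cross section be a random sample from $F_t$.
Suppose that Conditions \ref{c2}--\ref{c4} hold with nonrandom $a_t$, $A_t$ and $D=\cI$.
Suppose also that $\tilde\alpha(j)\le Cj^{-\nu}$ uniformly along the array, for some $\nu>\max\{p,2\}$.
Then
\[
\cI^{1/2}(\hat\theta-\theta_0)=\cI^{-1/2}\sum_tg_ts_t+o_p(1).
\]
If in addition $\cW\coloneqq\Var(\sum_tg_ts_t)\ge c\cI$ and $\max_tk_tX_t\tp\cI^{-1}X_t\to0$, then
\[
\cW^{-1/2}\cI\,(\hat\theta-\theta_0)\Rightarrow\cN(0,I_p).
\]
\end{proposition}

The sandwich formula of LSTW thus also holds under \eqref{eq:rate}, for fixed or growing $k$.

\begin{proof}
The independent randomizers do not increase the mixing coefficients.
Choose $q\in(\max\{p,2\},\nu)$ and $r>q$ with $\nu(1/q-1/r)>1$.
Let $\zeta_t$ be a centered function of $z_t$, and let $\mathcal G_t$ be generated by the uniforms up to period $t$.
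Lemma 2.1 of \citet{McLeish} gives
\[
\|\E[\zeta_t\mid\mathcal G_{t-j}]\|_q\le6\,\tilde\alpha(j)^{1/q-1/r}\|\zeta_t\|_r .
\]
Write $\zeta_t=\sum_{j\ge0}(\E[\zeta_t\mid\mathcal G_{t-j}]-\E[\zeta_t\mid\mathcal G_{t-j-1}])$, with $\mathcal G_t$ trivial for $t\le0$.
For each $j$, the terms are martingale differences in $t$.
The Burkholder and Minkowski inequalities, summed over $j$, yield
\begin{equation}\label{eq:mix}
\Big\|\sum_t\zeta_t\Big\|_q\le C\Big(\sum_t\|\zeta_t\|_r^2\Big)^{1/2}.
\end{equation}
Now repeat Steps 0--3 with unconditional means.
Step 1 uses only the law of each period separately.
Steps 2 and 3 use the dependence between periods only through \eqref{eq:ros}.
Since Lemma \ref{lem:ideal} controls all moments, \eqref{eq:mix} can replace it.
This proves the expansion.

For the limit law, fix a unit vector $u$ and put $\zeta_t=u\tp\cW^{-1/2}g_ts_t$.
The weights $\|\zeta_t\|_r^2$ have a bounded sum and a vanishing maximum.
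For fixed $\epsilon>0$, divide time into $O(1/\epsilon)$ consecutive blocks, each of weight at most $2\epsilon$.
Remove the last $j$ periods of each block, where $j\to\infty$ and $j\max_t\|\zeta_t\|_r^2\to0$.
By \eqref{eq:mix}, the removed terms are negligible in $L^2$.

The remaining block sums are bounded in $L^q$ and separated by at least $j$ periods.
Their covariances therefore vanish, and their joint characteristic function factorizes up to $O(\tilde\alpha(j)/\epsilon)$.
By \eqref{eq:mix}, their $q$th absolute moments sum to $O(\epsilon^{q/2-1})$.
Letting $\epsilon\to0$ slowly, Lyapunov's theorem gives $\sum_t\zeta_t\Rightarrow\cN(0,1)$.
Since $\cW^{-1/2}\cI^{1/2}$ is bounded, the claim follows.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Berger et al.(1999)]{BLW}
Berger, J.~O., B.~Liseo, and R.~L. Wolpert (1999). Integrated likelihood methods for eliminating nuisance parameters. \emph{Statistical Science} 14, 1--28.

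\bibitem[Bobkov(1999)]{Bobkov}
Bobkov, S.~G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. \emph{Annals of Probability} 27, 1903--1921.

\bibitem[B\"ucher and Haufs(2025)]{BH}
B\"ucher, A. and E.~Haufs (2025). Extreme value analysis based on blockwise top-two order statistics. arXiv:2502.15036.

\bibitem[Chen et al.(2021)]{CLZ21}
Chen, L., D.~Li, and C.~Zhou (2021). Distributed inference for tail empirical and quantile processes. arXiv:2108.01327.

\bibitem[Chen et al.(2022)]{CLZ22}
Chen, L., D.~Li, and C.~Zhou (2022). Distributed inference for the extreme value index. \emph{Biometrika} 109, 257--264.

\bibitem[Chen and Zhou(2026)]{CZ}
Chen, L. and C.~Zhou (2026). Generalized linear models for extremes: Estimation and inference in high dimensions. arXiv:2608.16137.

\bibitem[Daouia et al.(2021)]{DPS}
Daouia, A., S.~A. Padoan, and G.~Stupfler (2021). Optimal pooling and distributed inference for the tail index and extreme quantiles. arXiv:2111.03173.

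\bibitem[de Haan and Ferreira(2006)]{dHF}
de Haan, L. and A.~Ferreira (2006). \emph{Extreme Value Theory: An Introduction}. Springer.

\bibitem[Drees(1998)]{Drees}
Drees, H. (1998). Optimal rates of convergence for estimates of the extreme value index. \emph{Annals of Statistics} 26, 434--448.

\bibitem[Drees et al.(2004)]{DFH}
Drees, H., A.~Ferreira, and L.~de Haan (2004). On maximum likelihood estimation of the extreme value index. \emph{Annals of Applied Probability} 14, 1179--1201.

\bibitem[Falk et al.(2011)]{FHR}
Falk, M., J.~H\"usler, and R.-D. Reiss (2011). \emph{Laws of Small Numbers: Extremes and Rare Events}, 3rd ed. Birkh\"auser.

\bibitem[Hall and Heyde(1980)]{HH}
Hall, P. and C.~C. Heyde (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

\bibitem[Hall and Welsh(1984)]{HW}
Hall, P. and A.~H. Welsh (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Annals of Statistics} 12, 1079--1084.

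\bibitem[Ibragimov and Has'minskii(1981)]{IH}
Ibragimov, I.~A. and R.~Z. Has'minskii (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.

\bibitem[Karlin(1968)]{Karlin}
Karlin, S. (1968). \emph{Total Positivity}. Stanford University Press.

\bibitem[Lai and Wei(1982)]{LW}
Lai, T.~L. and C.~Z. Wei (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Annals of Statistics} 10, 154--166.

\bibitem[Le Cam and Yang(1988)]{LY}
Le Cam, L. and G.~L. Yang (1988). On the preservation of local asymptotic normality under information loss. \emph{Annals of Statistics} 16, 483--520.

\bibitem[Lee et al.(2021)]{LSTW}
Lee, J.~H., Y.~Sasaki, A.~A. Toda, and Y.~Wang (2021). Fixed-$k$ tail regression: New evidence on tax and wealth inequality from Forbes 400. arXiv:2105.10007.

\bibitem[McLeish(1975)]{McLeish}
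McLeish, D.~L. (1975). A maximal inequality and dependent strong laws. \emph{Annals of Probability} 3, 829--839.

\bibitem[M\"uller and Wang(2017)]{MW}
M\"uller, U.~K. and Y.~Wang (2017). Fixed-$k$ asymptotic inference about tail properties. \emph{Journal of the American Statistical Association} 112, 1334--1343.

\bibitem[Oorschot et al.(2023)]{OSZ}
Oorschot, J., J.~Segers, and C.~Zhou (2023). Tail inference using extreme U-statistics. \emph{Electronic Journal of Statistics} 17, 1113--1159.

\bibitem[Pfanzagl(2000)]{Pfanzagl}
Pfanzagl, J. (2000). On local uniformity for estimators and confidence limits. \emph{Journal of Statistical Planning and Inference} 84, 27--53.

\bibitem[Smith(1987)]{Smith}
Smith, R.~L. (1987). Estimating tails of probability distributions. \emph{Annals of Statistics} 15, 1174--1207.

\bibitem[van der Vaart and Wellner(1996)]{vdVW}
van der Vaart, A.~W. and J.~A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

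\bibitem[Wang and Tsai(2009)]{WT}
Wang, H. and C.-L. Tsai (2009). Tail index regression. \emph{Journal of the American Statistical Association} 104, 1233--1240.

\end{thebibliography}

\end{document}
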